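\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\CIRC}{\mathcal{CIRC}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\HS}{\mathcal{HS}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\Acc}{\mathsf{Accept}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Separating PAC and Private Learning from Online Learning \\ without One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

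\begin{document}
\maketitle

\begin{abstract}
Assuming one-way functions, Blum (1994) showed that efficient PAC learning does not imply efficient online learning, and Bun (2020) extended this to differentially private learning. We remove the cryptographic assumption and determine exactly when Blum's separation holds. For non-uniform learners, every efficiently PAC learnable class is efficiently online learnable \emph{if and only if} all polynomial-size circuits are efficiently online learnable.

The main step is an explicit class that unconditionally has a polynomial-time pure-private learner, and for which any efficient online learner yields an efficient PAC learner for all circuits. Thus private learning is separated from online learning as soon as any class of small circuits is hard to PAC learn. When partial concepts are allowed, we obtain a pure-privately learnable class that is complete for efficient online learning, so the exact characterization holds for private learners too.
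\end{abstract}

\section{Introduction}

A PAC learner~\cite{Val84} is trained on independent examples from a fixed distribution. An online learner~\cite{Lit88} must predict labels in an order chosen by an adversary. Differential privacy~\cite{DMNS06,KLNRS11} ties the two models together: if computation is free, the classes that can be PAC learned privately are precisely those that can be learned online~\cite{ALMM19,BLM20}. Neel, Roth, and Wu~\cite{NRW19} asked whether the passage from private to online learning can be made efficient. Under a cryptographic assumption, it cannot.

\begin{theorem}[Informal~\cite{Blu94,Bun20}] \label{thm:known}
If one-way functions exist, then some class is efficiently PAC learnable, even with pure differential privacy, but is not efficiently online learnable.
\end{theorem}

Some assumption is needed, since there is nothing to separate if all polynomial-size circuits can be learned online efficiently. But one-way functions appear to be far stronger than this necessary condition. They imply that circuits are hard to PAC learn~\cite{GGM86}, which in turn implies that circuits are hard to learn online. Neither converse is known. Indeed, there are oracles relative to which PAC learning is hard although one-way functions do not exist~\cite{Xia09}, and even although NP is easy on average~\cite{HN21}. Theorem~\ref{thm:known} therefore leaves room for a generic conversion from PAC or private learners to online learners that works whenever cryptography can be broken.

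We show that cryptography is not the obstacle. In the statements below, \emph{efficient} means implementable by polynomial-size circuits, while \emph{polynomial-time} refers to a uniform algorithm. All classes are computable by polynomial-size circuits.

\begin{theorem}[Informal] \label{thm:intro-private}
There is an explicit class $\AS$ with a polynomial-time pure-private PAC learner such that, if $\AS$ is efficiently online learnable, then all polynomial-size circuits are efficiently PAC learnable.
\end{theorem}

The private learner requires no assumption. It uses only statistical queries, so it works in the local model of privacy, and it tolerates arbitrary labels. The lower bound needs only worst-case hardness of PAC learning: the hard concepts and distributions may depend on the learner and need not be efficiently samplable.

Theorem~\ref{thm:intro-private} shows that the trivial necessary condition for Blum's separation is also sufficient.

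\begin{theorem}[Informal] \label{thm:intro-iff}
Efficient PAC learning implies efficient online learning if and only if all polynomial-size circuits are efficiently online learnable.
\end{theorem}

Theorems~\ref{thm:intro-private} and~\ref{thm:intro-iff} concern ordinary, total concepts. For \emph{partial} concepts~\cite{AHHM21}, which may leave some examples undefined, the exact condition is the same under privacy, and a single class witnesses it.

\begin{theorem}[Informal] \label{thm:intro-complete}
There is a partial concept class $\HS$ with a polynomial-time pure-private PAC learner such that $\HS$ is efficiently online learnable if and only if all polynomial-size circuits are.
\end{theorem}

Blum's class has also been used to separate online learning from replicable learning~\cite{KKVZ24}, offline estimation~\cite{FHQR24}, and learning to sample~\cite{KLZ26}, each time assuming one-way functions. Bun, Cohen, and Desai~\cite{BCD24} ruled out efficient conversions from online to private learning under stronger cryptographic assumptions. Starting from NP-hardness, Blanc, Koch, Strassle, and Tan~\cite{BKST25} gave classes for which efficient online learners cannot attain the optimal mistake bound. Those classes can still be learned efficiently with polynomially many mistakes.

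\paragraph{Proof idea of Theorem~\ref{thm:intro-private}.}
Blum's class is built on the Goldreich-Goldwasser-Micali tree~\cite{GGM86}, in which a pseudorandom generator expands the key of each node into the keys of its children. An example names a leaf and reveals the keys of the subtrees to its left. A PAC learner can label almost everything from its rightmost example, while an online learner that meets the leaves from left to right is always one key short.

Hardness of PAC learning gives much less than a generator. By the connection between learning and refutation~\cite{Vad17,Nan20} and the minimax theorem, it gives a distribution over pairs $(G,K)$ such that the circuit $G$ stretches the seed $K$ by one bit and $G(K)$ looks random given $G$. A particular circuit may be secure for only a few seeds, so it cannot be applied to its own output. We therefore draw fresh pairs at every node and use them to encrypt the keys of the children. The circuits and ciphertexts form the \emph{record} of the node. There are too many records to store in the concept, so each example carries the records on its own path.

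This creates the main difficulty. A PAC learner must handle every distribution, including those whose examples carry arbitrary circuits as records, and this looks as hard as learning all circuits. Signatures would not help even if we had them, since the distribution may depend on the secret key. Instead, we allow every record but arrange that \emph{using two records at the same node gives away its key}. This is the principle by which electronic cash exposes double spending~\cite{CFN88}. Each record $w$, read as a polynomial, must come with a one-time authentication tag $a+w(K)$ in the style of~\cite{WC81}, where $a$ is a secret pad. One tag reveals nothing about $K$. Tags on two different records give a polynomial equation for $K$. The pad is much shorter than the record, so the parent can afford to encrypt it. The online adversary uses one record per node and gives nothing away, whereas a distribution either behaves like that adversary or exposes a key. To find that key with statistical queries, we apply the tag to each symbol of a list-recoverable encoding of $K$.

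\section{Preliminaries}

A \emph{concept class} is a sequence $\cC=\{\cC_d\}$, where $\cC_d$ is a set of functions $c:\bits^d\to\bits$. A \emph{partial} concept is defined only on a subset of $\bits^d$. A sequence of labeled examples, or a distribution over them, is \emph{realizable} if some concept in the class is defined and correct on all of them. We assume throughout that every concept in $\cC_d$ agrees with a circuit of size $\poly(d)$ wherever it is defined.

Circuits have arbitrary gates of fan-in at most two, and size counts gates. Fix a standard encoding under which every $d$-bit string describes a circuit with $d$ inputs and one output, and under which descriptions and inputs can be padded. Let $\CIRC_d$ be the set of functions so described. By padding, an efficient PAC or online learner for $\CIRC$ gives one for every class, total or partial.

\subsection{PAC Learning}

For a distribution $\cD$ over labeled examples, let $\loss_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. A class is \emph{efficiently PAC learnable} if there are randomized circuits of size $\poly(d,1/\alpha,1/\beta)$ that, given independent examples from any realizable $\cD$, output with probability at least $1-\beta$ a circuit $h$ with $\loss_\cD(h)\le\alpha$. The hypothesis need not belong to the class. An \emph{agnostic} learner achieves $\loss_\cD(h)\le\min_{c\in\cC_d}\loss_\cD(c)+\alpha$ for every $\cD$.

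We use two standard consequences of boosting.

\begin{lemma}[\cite{Sch90,Fre95}] \label{lem:boost}
Let $\cC$ be a concept class.
\begin{enumerate}
\item Suppose that randomized circuits of size $\poly(d)$, given examples from any realizable $\cD$, output $h$ with $\E[\loss_\cD(h)]\le 1/2-1/\poly(d)$. Then $\cC$ is efficiently PAC learnable.
\item Suppose that $\cC$ is efficiently PAC learnable. Then there is a polynomial $n(d)$ such that randomized circuits of size $\poly(d,T,1/\beta)$, given any realizable list of at most $T$ examples, output with probability at least $1-\beta$ an $n(d)$-bit description of a circuit consistent with the list.
\end{enumerate}
\end{lemma}

In the second part, $n(d)$ does not depend on $T$ or $\beta$. The list has at most $2^d$ distinct points, so a majority of $O(d)$ hypotheses, each learned with constant accuracy and confidence and checked against the list, is enough.

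\subsection{Online Learning}

In each round, an online learner receives an example, predicts its label, and is then told the true label. An \emph{efficient mistake-bound learner} is a deterministic circuit of size $\poly(d)$, carrying its state from round to round, that makes at most $\poly(d)$ mistakes on every realizable sequence. As in~\cite{Bun20}, an \emph{efficient no-regret learner} may be randomized and have size $\poly(d,T)$. It makes at most $\poly(d)\cdot T^{1-\eta}$ mistakes in expectation on every fixed realizable sequence of length $T$, for a constant $\eta>0$. A standard argument shows that the two notions coincide for non-uniform learners.

\begin{lemma} \label{lem:online}
The following are equivalent for a total or partial class.
\begin{enumerate}
\item It has an efficient mistake-bound learner.
\item It has an efficient no-regret learner.
\item For some $T=\poly(d)$, a randomized learner of size $\poly(d)$ makes at most $T/4$ mistakes in expectation on every realizable sequence of length $T$.
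\end{enumerate}
\end{lemma}

\begin{proof}
The implications $1\Rightarrow2\Rightarrow3$ are immediate. Assume 3. There are at most $2^{(d+1)T}$ sequences of length $T$. By Hoeffding's inequality and a union bound, we can fix the coins of $O(dT)$ copies of the learner so that they average at most $T/3$ mistakes on each realizable one. Their majority vote then makes at most $2T/3$ mistakes. Run the majority vote, but discard every round in which it is correct. If it ever made $T$ mistakes, those rounds would form a realizable sequence on which it errs $T$ times.
\end{proof}

We call such a class \emph{efficiently online learnable}.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $L$ is \emph{$\eps$-differentially private} if $\Pr[L(Z)\in W]\le e^\eps\Pr[L(Z')\in W]$ for all sets $W$ and all datasets $Z,Z'$ that differ in one entry, realizable or not.
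\end{definition}

A \emph{pure-private} learner meets this definition for any given $\eps\in(0,1]$, and its resources may depend polynomially on $1/\eps$. We build ours from statistical queries~\cite{Kea98}. A \emph{statistical query} of tolerance $\tau$ specifies an efficiently decidable event and receives its probability under $\cD$ to within $\pm\tau$.

\begin{lemma}[\cite{KLNRS11}] \label{lem:sq}
An algorithm making at most $Q$ statistical queries of tolerance $\tau$ can be simulated by an $\eps$-differentially private algorithm with failure probability $\beta$, using $O(Q\log(2Q/\beta)/(\eps\tau)^2)$ examples and polynomial overhead in time.
\end{lemma}

The simulation answers each query by randomized response on a fresh batch of examples, so it is also locally private. We stop it if inaccurate answers cause it to exceed its time or query bound.

\section{Learnability of Authenticated Sequences}

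Throughout this section, $k\ge64$ is a power of two.

\subsection{Pseudorandomness from Hardness of Learning}

A \emph{$k$-map} is a circuit $G:\bits^k\to\bits^{k+1}$ with at most $k$ gates, whose outputs may be any of its inputs or gates. We describe $k$-maps by strings of $k^2$ bits, with malformed strings describing the zero map, and we identify a map with its description.

\begin{definition}
A distribution $\mu$ over pairs $(G,K)$, where $G$ is a $k$-map and $K\in\bits^k$, is \emph{$(S,\gamma)$-pseudorandom} if every circuit $A$ of size at most $S$ satisfies
\[
\bigl|\Pr[A(G,G(K))=1]-\Pr[A(G,U)=1]\bigr|\le\gamma,
\]
where $U$ is uniform on $\bits^{k+1}$ and independent of $(G,K)\sim\mu$.
\end{definition}

The seed $K$ may depend on $G$, and $\mu$ need not be samplable. The next lemma is a distributional form of the fact that refutation implies learning~\cite{Vad17,Nan20}.

\begin{lemma} \label{lem:refute}
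Suppose there is a polynomial $p$ such that, for all large $k$, no distribution is $(p(k),1/p(k))$-pseudorandom. Then $\CIRC$ is efficiently PAC learnable.
\end{lemma}

\begin{proof}
Fix $d$, and identify $c\in\bits^d$ with the circuit it describes. For a tuple $\mathbf{x}=(x_1,\dots,x_{d+1})$ of $d$-bit examples, write $c(\mathbf{x})$ for its $d+1$ labels, and define
\[
G_{\mathbf{x}}(c,R)=(c(\mathbf{x}),R),\qquad R\in\bits^{k-d}.
\]
For a large enough $k=\poly(d)$, this is a $k$-map whose description is computable from $\mathbf{x}$ in polynomial time. Let $\gamma=1/p(k)$.

Consider the finite zero-sum game in which one player picks $(c,\mathbf{x})$, and the other picks a circuit $A$ of size at most $p(k)+1$ and receives
\[
\Pr_R[A(G_{\mathbf{x}},G_{\mathbf{x}}(c,R))=1]-\Pr_U[A(G_{\mathbf{x}},U)=1].
\]
A mixed strategy of the first player, together with a uniform $R$, defines a distribution over pairs $(G_{\mathbf{x}},(c,R))$. By assumption some $A$, negated if necessary, receives at least $\gamma$ against it. By the minimax theorem, some distribution over circuits receives at least $\gamma$ against every $(c,\mathbf{x})$. There are $2^{d(d+2)}$ such pairs, so by Hoeffding's inequality the uniform distribution on some list of $O(d^2/\gamma^2)$ circuits receives at least $\gamma/2$ against all of them (cf.~\cite{LY94}). We obtain a randomized circuit $A^*$ of size $\poly(d)$ such that, for uniform $\mathbf{y}\in\bits^{d+1}$,
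\[
\Pr[A^*(\mathbf{x},c(\mathbf{x}))=1]-\Pr[A^*(\mathbf{x},\mathbf{y})=1]\ge\gamma/2\qquad\text{for all }c,\mathbf{x}.
\]

We now apply Yao's predictor~\cite{Yao82}. Given a realizable $\cD$, choose $i\in[d+1]$ uniformly and draw examples $x_j$ for $j\ne i$. Let $y_j$ be the true label for $j<i$ and a uniform bit for $j\ge i$, and draw coins for $A^*$. The hypothesis $h$ places its input in position $i$. It outputs $y_i$ if $A^*$ accepts and $1-y_i$ otherwise.

Let $p_i$ be the probability that $A^*$ accepts $d+1$ independent examples whose first $i$ labels are true and whose other labels are uniform. Given $i$, the expected accuracy of $h$ is
\[
\tfrac12p_i+\tfrac12\bigl(1-(2p_{i-1}-p_i)\bigr)=\tfrac12+p_i-p_{i-1}.
\]
Since $p_{d+1}-p_0\ge\gamma/2$, we get $\E[\loss_\cD(h)]\le1/2-\gamma/(2d+2)$. Lemma~\ref{lem:boost} completes the proof.
\end{proof}

\subsection{Authenticated Sequences}

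\paragraph{An encoding of seeds.}
We use the Parvaresh--Vardy code~\cite{PV05}. Let $q=k^3$ and fix an irreducible $E\in\F_q[Y]$ of degree $k$. For $K\in\bits^k$, let $f_K\in\F_q[Y]$ be the polynomial of degree less than $k$ with coefficient vector $K$, and let $f_{K,i}=(f_K)^{k^i}\bmod E$. For $r\in[k]$ and $\xi\in\F_q$, define
\[
\rho_{r,\xi}(K)=\bigl(f_{K,0}(\xi),\dots,f_{K,r-1}(\xi)\bigr)\in\F_q^r .
\]
We identify $\F_q^r$ with the field $\F_{q^r}$, and write field elements as bit strings so that addition is XOR. In characteristic two, constructing these fields and finding roots of polynomials over them take deterministic polynomial time~\cite{Sho90,Ber70}.

\paragraph{Keys and tags.}
Associate with a bit string $w$ the polynomial $w(X)=\sum_{i=1}^{|w|}w_iX^i$, which has no constant term. Let
\[
\Phi(K,w)=\bigl(w(\rho_{r,\xi}(K))\bigr)_{r\in[k],\,\xi\in\F_q},
\]
where component $(r,\xi)$ is evaluated in $\F_{q^r}$. This is a string of $\lambda=\binom{k+1}{2}q\log_2q$ bits, \emph{whatever the length of $w$}. A \emph{key} is a pair $s=(K,a)\in\bits^k\times\bits^\lambda$, and has length $\kappa=k+\lambda$. Define
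\[
\Tag(s,w)=a\oplus\Phi(K,w).
\]

\paragraph{Records.}
Let $\ell=2\kappa$. A \emph{record} is a list $w=((G_1,z_1),\dots,(G_\ell,z_\ell))$ of $k$-maps $G_i$ and strings $z_i\in\bits^{k+1}$. It has $N=\ell(k^2+k+1)$ bits. To decrypt it with the key $s=(K,a)$, set $K_1=K$ and compute
\[
(K_{i+1},m_i)=G_i(K_i)\oplus z_i\qquad(i=1,\dots,\ell),
\]
where each $m_i$ is one bit. The result $\Dec(s,w)=m_1\cdots m_\ell$ is read as a pair of keys $(s_0,s_1)$.

\paragraph{The class.}
A \emph{block} is a tuple $(w,t,b,\sigma)$ consisting of a record, a tag $t\in\bits^\lambda$, a direction $b\in\bits$, and a hint $\sigma\in\bits^\kappa$. Let $s$ be a key and $(s_0,s_1)=\Dec(s,w)$. The block is \emph{valid} for $s$ if
\[
t=\Tag(s,w)\qquad\text{and}\qquad
\sigma=\begin{cases}0^\kappa&\text{if }b=0,\\ s_0&\text{if }b=1.\end{cases}
\]
In that case it \emph{leads to} the key $s_b$. A string of blocks is valid from $s$ if, starting at $s$, each block is valid for the key reached so far. Let $\Acc(s,x)=1$ if the string of blocks $x$ is valid from $s$ and the last bit of the key it leads to is $1$. Otherwise let $\Acc(s,x)=0$.

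\begin{definition}
The examples of $\AS_k$ are all strings of $k$ blocks. Its concepts are the functions $c_s(x)=\Acc(s,x)$ for $s\in\bits^\kappa$.
\end{definition}

Examples have $\poly(k)$ bits and concepts are evaluated in time $\poly(k)$. It is convenient to index the class by $k$. Other input lengths are handled by ignoring extra bits.

\subsection{Hardness of Online Learning} \label{sec:hard}

Any distribution $\mu$ over pairs $(G,K)$ defines a random tree, whose nodes are the binary strings of length at most $k$. All of the following draws are independent.
\begin{itemize}
\item For each internal node $v$, draw $(G_{v,i},K_{v,i})\sim\mu$ for $i\in[\ell]$ and a uniform $a_v\in\bits^\lambda$. Set $s_v=(K_{v,1},a_v)$ and $K_{v,\ell+1}=0^k$.
\item For each leaf $u$, draw a uniform key $s_u$, and let $y_u$ be its last bit.
\end{itemize}
For each internal node $v$, let $m_v\in\bits^\ell$ be the concatenation of $s_{v0}$ and $s_{v1}$, and set
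\[
z_{v,i}=G_{v,i}(K_{v,i})\oplus(K_{v,i+1},m_{v,i}),\qquad
w_v=\bigl((G_{v,i},z_{v,i})\bigr)_{i\in[\ell]},\qquad
t_v=\Tag(s_v,w_v).
\]
Then $\Dec(s_v,w_v)=(s_{v0},s_{v1})$. The example $x_u$ has one block for each proper prefix $v$ of the leaf $u$. This block is $(w_v,t_v,0,0^\kappa)$ if $u$ extends $v0$, and $(w_v,t_v,1,s_{v0})$ if $u$ extends $v1$. The concept given by the root key labels $x_u$ with $y_u$.

Number the leaves $0,\dots,2^k-1$ from left to right. An online learner that receives them in this order must predict $y_u$ from the view
\[
V_u=(x_0,y_0,\dots,x_{u-1},y_{u-1},x_u).
\]

\begin{lemma} \label{lem:tree}
If $\mu$ is $(S+2k,\gamma)$-pseudorandom, then $\Pr[P(V_u)=y_u]\le1/2+k\ell\gamma$ for every leaf $u$ and every circuit $P$ of size at most $S$.
\end{lemma}

\begin{proof}
If a hint $s_{v0}$ occurs in $V_u$, then $v1$ is a prefix of a leaf $u'\le u$, so all leaves below $v0$ precede $u$. Hence each bit of $V_u$ is a constant, a bit of a record or tag, or a bit of a key $s_v$ for which $v$ is \emph{not} a prefix of $u$.

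List the $k\ell$ pairs $(v,i)$, where $v$ is a proper prefix of $u$ and $i\in[\ell]$, in order of depth and then of $i$. In hybrid $H_j$, replace $z_{v,i}$ by a fresh uniform string for each of the first $j$ pairs, and compute all tags from the modified records. Thus $H_0$ is the real experiment. In $H_{k\ell}$, the record of the parent of $u$ no longer depends on $s_u$. The view is then independent of $y_u$, and $P$ succeeds with probability $1/2$.

Let $(v,i)$ be the $j$th pair. In both $H_{j-1}$ and $H_j$, all strings $z$ at proper ancestors of $v$ have been replaced, as have $z_{v,1},\dots,z_{v,i-1}$. The pad $a_v$ therefore enters the view only through $t_v=a_v\oplus\Phi(K_{v,1},w_v)$. So, without changing either hybrid, we may discard $a_v$ and draw $t_v$ uniformly and independently. After this change, $K_{v,i}$ enters the view at most through $z_{v,i}$.

Now fix all randomness other than $(G,K)=(G_{v,i},K_{v,i})$ and the fresh string for the pair $(v,i)$. This fixes $y_u$ and the string $\Delta=(K_{v,i+1},m_{v,i})$. Each bit of the view is now a constant, a bit of $G$, or a bit of $z_{v,i}$. The string $z_{v,i}$ equals $G(K)\oplus\Delta$ in $H_{j-1}$ and is distributed as $U\oplus\Delta$ in $H_j$. The test ``$P(V_u)=y_u$'' is thus a circuit of size at most $S+2k$ applied to $(G,G(K))$ or to $(G,U)$. Its acceptance probabilities differ by at most $\gamma$. Averaging over the fixed randomness and summing over $j$ proves the lemma.
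\end{proof}

\begin{proposition} \label{prop:hard}
Suppose there are polynomials $S$ and $T$ with the following property. For all large $k$, a randomized online learner of total size $S(k)$ makes at most $T(k)/4$ mistakes in expectation on the sequence $(x_u,y_u)_{u<T(k)}$ of every tree as above. Then $\CIRC$ is efficiently PAC learnable. In particular, this conclusion holds if $\AS$ is efficiently online learnable.
\end{proposition}

\begin{proof}
Take $k$ large enough that $T(k)\le2^k$, and let $\mu$ be arbitrary. By averaging, there are a round $u$ and a setting of the learner's coins for which it predicts $y_u$ from $V_u$ with probability at least $3/4$ over the tree. By Lemma~\ref{lem:tree}, $\mu$ is not $(S(k)+2k,\,1/(8k\ell))$-pseudorandom. Since $\ell=\poly(k)$, Lemma~\ref{lem:refute} applies. The last claim follows from Lemma~\ref{lem:online}, because these sequences are realizable by $\AS_k$.
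\end{proof}

It remains to learn $\AS$ privately under arbitrary distributions, which need not resemble the trees above.

\subsection{Basic Tools}

\begin{lemma}[Frequent Values] \label{lem:heavy}
Let $g$ be an efficiently computable map from examples to $\bits^m\cup\{\bot\}$, and let $\theta\in(0,1)$. With $O(m/\theta)$ statistical queries of tolerance $\theta/4$, one can find at most $2/\theta$ strings that include every $z\in\bits^m$ with $\Pr[g(x)=z]\ge\theta$.
\end{lemma}

\begin{proof}
Grow prefixes one bit at a time. Keep a prefix if the estimated probability that $g(x)$ begins with it is at least $3\theta/4$. Every prefix of a value with probability at least $\theta$ is kept. Every kept prefix has probability at least $\theta/2$, so at most $2/\theta$ of each length are kept.
\end{proof}

The next lemma is the list-recovery algorithm for Parvaresh--Vardy codes~\cite{PV05,GUV09}. We include the proof for our parameters.

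\begin{lemma}[List Recovery] \label{lem:pv}
Let $r\in[k]$, and let $L_\xi\subseteq\F_q^r$ for $\xi\in\F_q$ be sets with $\sum_\xi|L_\xi|<k^{r+1}$. In time $\poly(k^r)$, one can find at most $k^r$ strings that include every $K$ with $\rho_{r,\xi}(K)\in L_\xi$ for all $\xi$.
\end{lemma}

\begin{proof}
Solve a linear system to find a nonzero polynomial $Q(Y,X_0,\dots,X_{r-1})$ over $\F_q$, of degree less than $k$ in each variable, that vanishes at $(\xi,\rho)$ whenever $\rho\in L_\xi$. One exists because there are $k^{r+1}$ coefficients and fewer constraints. For $K$ as in the statement, $Q(Y,f_{K,0}(Y),\dots,f_{K,r-1}(Y))$ has $q$ roots and degree at most $(k-1)+r(k-1)^2<q$, so it is zero. Hence $f_K$ is a root of
\[
Q^*(X)=Q(Y,X,X^k,\dots,X^{k^{r-1}})
\]
over the field $\F_q[Y]/(E)$. Distinct monomials of $Q$ in $X_0,\dots,X_{r-1}$ become distinct powers of $X$, and their coefficients have degree less than $\deg E$ in $Y$. So $Q^*$ is nonzero. It has degree less than $k^r$, and we output those of its roots that have the form $f_K$.
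\end{proof}

\subsection{Recovering a Reused Key}

Fix a distribution $\cD$ and a threshold $\theta\in(0,1)$. Let $\pi$ be a string of fewer than $k$ blocks. For an example that begins with $\pi$, write $w$ and $t$ for the record and tag in its next block.

\begin{definition}
A key $s$ is \emph{reused at $\pi$} if there is a position $i\in[N]$ such that, for both $b\in\bits$,
\[
\Pr_\cD\bigl[x\text{ begins with }\pi,\ \ t=\Tag(s,w),\ \ w_i=b\bigr]\ge\theta .
\]
\end{definition}

\begin{lemma} \label{lem:reuse}
Using statistical queries of tolerance $\theta/4$, one can compute in time $\poly(k,1/\theta)$ a list containing every key that is reused at $\pi$.
\end{lemma}

\begin{proof}
We first list the possible seeds $K$. Let $\Lambda=2N/\theta^2$, and let $r$ be the least integer with $k^{r+1}>q\Lambda$. Then $r\ge1$ and $k^r\le q\Lambda$. If $r>k$, then $2^k\le q\Lambda$, and we can afford to list all seeds. So assume $r\le k$.

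Fix $\xi\in\F_q$. Say that an example \emph{fits} a pair $(\rho,e)\in\F_{q^r}^2$ if it begins with $\pi$ and $t_{r,\xi}=e+w(\rho)$. For every pair, every $i\in[N]$, and both bits $b$, estimate the probability that an example fits the pair and has $w_i=b$. Keep the pair if both estimates are at least $3\theta/4$ for some $i$. There are $q^{2r}=k^{6r}\le(q\Lambda)^6$ pairs, so this takes polynomial time. If $(K,a)$ is reused at $\pi$, then $(\rho_{r,\xi}(K),a_{r,\xi})$ is kept.

We claim that at most $\Lambda$ pairs are kept. Draw two independent examples. For each kept pair, the probability that both fit it and have different records is at least $2(\theta/2)^2=\theta^2/2$. On the other hand, if two examples with records $w\ne w'$ and tags $t,t'$ both fit $(\rho,e)$, then
\[
w(\rho)-w'(\rho)=t_{r,\xi}-t'_{r,\xi}.
\]
The polynomial $w(X)-w'(X)$ is nonconstant and has degree at most $N$. So at most $N$ values of $\rho$ are possible, and each determines $e$. Taking expectations, the number of kept pairs is at most $N/(\theta^2/2)=\Lambda$.

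Let $L_\xi$ consist of the first coordinates of the kept pairs. Since $\sum_\xi|L_\xi|\le q\Lambda<k^{r+1}$, Lemma~\ref{lem:pv} gives at most $q\Lambda$ seeds, among them the seed of every reused key.

Finally, for each listed seed $K$, apply Lemma~\ref{lem:heavy} to the map that equals $t\oplus\Phi(K,w)$ on examples beginning with $\pi$ and $\bot$ elsewhere. If $(K,a)$ is reused, this map takes the value $a$ with probability at least $2\theta$, so $a$ is found.
\end{proof}

\subsection{Privately Learning $\AS$}

For a string of blocks $\pi=B_1\cdots B_j$ with $0\le j\le k$, and for $s\in\bits^\kappa\cup\{\bot\}$, define the hypothesis $h_{\pi,s}(x)$ by three disjoint cases.
\begin{enumerate}
\item[(i)] If some $B_i=(w,t,1,\sigma)$ satisfies $x=B_1\cdots B_{i-1}\,(w,t,0,0^\kappa)\,x'$, output $\Acc(\sigma,x')$.
\item[(ii)] If $x=\pi x'$ and $s\ne\bot$, output $\Acc(s,x')$.
\item[(iii)] Otherwise, output $0$.
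\end{enumerate}

\begin{algorithm}
\caption{Statistical Query Learner for $\AS_k$}
\label{alg:learner}
\begin{enumerate}
\item Set $\theta=\alpha/(2k(N+2))$.
\item For each $j\in[k]$, apply Lemma~\ref{lem:heavy} to the first $j$ blocks of the example. Let $\Pi$ consist of the strings found and the empty string.
\item For each $\pi\in\Pi$ with fewer than $k$ blocks, let $\mathcal{K}_\pi$ be the list from Lemma~\ref{lem:reuse}. For each $\pi\in\Pi$ with $k$ blocks, let $\mathcal{K}_\pi=\{1^\kappa\}$.
\item Estimate $\loss_\cD(h_{\pi,s})$ to within $\alpha/4$ for all $\pi\in\Pi$ and $s\in\mathcal{K}_\pi\cup\{\bot\}$. Return the hypothesis with the smallest estimate.
\end{enumerate}
\end{algorithm}

Together with Proposition~\ref{prop:hard}, the following proves Theorem~\ref{thm:intro-private}.

\begin{theorem} \label{thm:learner}
For every distribution $\cD$, Algorithm~\ref{alg:learner} runs in time $\poly(k,1/\alpha)$ and returns $h$ with $\loss_\cD(h)\le\min_{c\in\AS_k}\loss_\cD(c)+\alpha$. Consequently, $\AS$ has a uniform, $\eps$-differentially private agnostic learner running in time $\poly(k,1/\alpha,1/\eps,\log(1/\beta))$.
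\end{theorem}

\begin{proof}
The running time follows from Lemmas~\ref{lem:heavy} and~\ref{lem:reuse}, and the private learner from Lemma~\ref{lem:sq}. Step 4 loses at most $\alpha/2$ relative to the best candidate. It therefore suffices to show that every $c\in\AS_k$ differs from some candidate on a set of mass at most $\alpha/2$, where mass refers to the marginal of $\cD$ on examples.

Let $C_\pi$ be the set of examples $x$ that begin with $\pi$ and satisfy $c(x)=1$. We find the candidate by a walk that starts at the empty string. We maintain that $\pi$ is valid from the key of $c$, and that $\pi$ is empty or $C_\pi$ has mass at least $\theta$. In particular, $\pi\in\Pi$. Let $s$ be the key that $\pi$ leads to.

If $\pi$ has $k$ blocks, then $c(\pi)=1$, and we stop with $h_{\pi,1^\kappa}$. If $\pi$ is shorter and $s$ is reused at $\pi$, then $s\in\mathcal{K}_\pi$, and we stop with $h_{\pi,s}$.

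Suppose neither holds. Every example in $C_\pi$ satisfies $t=\Tag(s,w)$. Since $s$ is not reused, for each $i\in[N]$ there is a bit $w^*_i$ such that the examples in $C_\pi$ with $w_i\ne w^*_i$ have mass less than $\theta$. Set aside the examples in $C_\pi$ with $w\ne w^*$, which have mass at most $N\theta$. Exactly two blocks with record $w^*$ are valid for $s$. Call them $B^0$ and $B^1$ according to their direction. The rest of $C_\pi$ is $C_{\pi B^0}\cup C_{\pi B^1}$, and we proceed as follows.
\begin{itemize}
\item If $C_{\pi B^1}$ has mass at least $\theta$, continue from $\pi B^1$. The hint in $B^1$ is the key that $\pi B^0$ leads to. So, by case (i), the final hypothesis agrees with $c$ on every example beginning with $\pi B^0$.
\item Otherwise, set aside $C_{\pi B^1}$. If $C_{\pi B^0}$ has mass at least $\theta$, continue from $\pi B^0$. If not, set it aside too and stop with $h_{\pi,\bot}$.
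\end{itemize}

The final hypothesis agrees with $c$ whenever case (i) or (ii) applies, and it outputs $0$ elsewhere. Every $x$ with $c(x)=1$ either falls under one of these two cases or was set aside. The total mass set aside is at most $k(N+2)\theta=\alpha/2$.
\end{proof}

\subsection{Comparison to~\cite{Blu94,Bun20}}

One-way functions secure against polynomial-size circuits imply that $\CIRC$ is not efficiently PAC learnable. For such functions, Theorem~\ref{thm:intro-private} recovers Theorem~\ref{thm:known}. The use of hints along a root-to-leaf path is Blum's, and the strategy of privately releasing hints that many examples agree on is Bun's. Their arguments rely on the concept determining a single valid example at each leaf. In our setting the hard sequence may have no short description. A concept in $\AS$ admits exponentially many records at each node, and Lemma~\ref{lem:reuse} takes the place of uniqueness.

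The weaker assumption has a quantitative price. Bun's pure-private learner uses $O(\sqrt d)$ examples for constant $\alpha,\beta,\eps$, whereas ours uses a large polynomial that we have not tried to optimize. Neither result conflicts with the conversion of Gonen, Hazan, and Moran~\cite{GHM19}, whose running time is exponential in the private sample complexity.

\section{A Complete Class for Online Learning}

The next class consists of all sequences that come with Blum-style hints, with no restriction on how the hints are produced. Consider the binary tree of depth $n$, with leaves numbered from left to right. A \emph{hinted sequence} consists of
\begin{itemize}
\item labeled points $(p_u,y_u)\in\bits^n\times\bits$ for $0\le u<T$, where $T\le2^n$, and
\item for each node $v$, an $n$-bit description of a circuit $h_v$ such that $h_v(p_u)=y_u$ for every leaf $u<T$ extending $v$.
\end{itemize}
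Its $u$th example is $(B_1,\dots,B_n,p_u)$, with one block for each proper prefix $v$ of $u$. This block is $(0,0^n)$ if $u$ extends $v0$, and $(1,h_{v0})$ if $u$ extends $v1$. The associated partial concept gives this example the label $y_u$ and is undefined outside these $T$ examples. Let $\HS_n$ be the class of all such partial concepts. Each of them agrees with a small circuit, namely the one at the root.

\begin{proposition} \label{prop:hs-private}
The class $\HS$ has a polynomial-time pure-private PAC learner.
\end{proposition}

\begin{proof}
Set $\theta=\alpha/(4n)$. Use Lemma~\ref{lem:heavy} to find a list containing every prefix $\pi=B_1\cdots B_j$ of mass at least $\theta$, including the empty one. For each listed $\pi$ and each bit $y$, form the following candidate. If $B_i=(1,h)$ for some $i\le j$ and the example begins with $B_1\cdots B_{i-1}(0,0^n)$, evaluate $h$ on the point in the example. Otherwise, output $y$. Estimate the loss of each candidate to within $\alpha/4$ and return the best.

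To analyze this on a realizable distribution, note that all examples below a node share the blocks leading to that node. Walk down from the root. Move to the right child if it has mass at least $\theta$. Otherwise move to the left child if it has mass at least $\theta$, and otherwise stop. Let $\pi$ be the prefix at the final node, and let $y$ be the label of that node if it is a leaf. The resulting candidate is correct on every subtree to the left of the walk, and on the final leaf if one is reached. The remaining examples have mass at most $2n\theta=\alpha/2$. Hence the returned hypothesis has loss at most $\alpha$, and Lemma~\ref{lem:sq} makes the learner private.
\end{proof}

\begin{proposition} \label{prop:hs-complete}
If $\HS$ is efficiently online learnable, then so is $\CIRC$.
\end{proposition}

\begin{proof}
Let $L$ be an efficient learner for $\HS_n$ with mistake bound $M(n)\ge1$. We use $L$ twice: first to obtain a PAC learner for circuits, and then on hints produced by that PAC learner.

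Consider a tree of depth $k$ from Section~\ref{sec:hard}. For a large enough $n=\poly(k)$, place it below the node $0^{n-k}$ of the tree of depth $n$, and let $p_u$ be $x_u$ padded with zeros. To its node $v$, assign the circuit that skips the first $|v|$ blocks of $x_u$ and applies $\Acc(s_v,\cdot)$ to the rest. Assign the circuit of its root to all remaining nodes. This is a hinted sequence. Its $u$th example can be computed from $x_u$ in polynomial time, since $x_u$ contains $u$ and exactly the keys needed for the hints. Thus $L$ yields a learner of size $\poly(k)$ that makes at most $M(n)$ mistakes on the first $4M(n)$ examples of every tree. By Proposition~\ref{prop:hard}, $\CIRC$ is efficiently PAC learnable.

Now fix $d$. Choose $n=\poly(d)$ at least as large as the bound in the second part of Lemma~\ref{lem:boost}, large enough to describe every circuit in $\CIRC_d$, and such that $T=8M(n)$ is at most $2^n$. Suppose that points $p_0,\dots,p_{T-1}$ arrive online, labeled by some $c\in\CIRC_d$. We pad them to $n$ bits.

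To form the $u$th hinted example, we need $h_{v0}$ for each $v$ such that $v1$ is a prefix of $u$. All leaves below such a node $v0$ precede $u$, so their points and labels are already known. The first time $h_{v0}$ is needed, compute it from these points by Lemma~\ref{lem:boost} with failure probability $1/(8nT)$, and store it for later rounds. Give the resulting example to $L$, repeat its prediction, and pass it the true label.

At most $nT$ hints are computed, so with probability at least $7/8$ all are consistent with their points. In that event, assigning $c$ to every other node shows that $L$ has received a hinted sequence, and it makes at most $M(n)=T/8$ mistakes. The expected number of mistakes is therefore at most $T/8+T/8=T/4$. The whole learner has size $\poly(d)$, so Lemma~\ref{lem:online} applies.
\end{proof}

We can now prove the formal version of Theorems~\ref{thm:intro-iff} and~\ref{thm:intro-complete}.

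\begin{theorem} \label{thm:main}
The following are equivalent.
\begin{enumerate}
\item $\CIRC$ is efficiently online learnable.
\item Every efficiently PAC learnable total class is efficiently online learnable.
\item Every partial class with an efficient pure-private PAC learner is efficiently online learnable.
\item $\HS$ is efficiently online learnable.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 implies 2 and 3 by padding. Proposition~\ref{prop:hs-private} gives $3\Rightarrow4$, and Proposition~\ref{prop:hs-complete} gives $4\Rightarrow1$.

Finally, assume 2. By Theorem~\ref{thm:learner}, the total class $\AS$ is efficiently PAC learnable, so it is efficiently online learnable. By Proposition~\ref{prop:hard}, $\CIRC$ is efficiently PAC learnable. Applying 2 a second time, now to $\CIRC$, gives 1.
\end{proof}

\section{Conclusion}

The computational gap between PAC learning and online learning does not depend on cryptography. It exists unless online learning is easy for every class of small circuits. Three questions remain.

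\paragraph{Total classes under privacy.}
For a separation between private and online learning by a \emph{total} class, we have shown that hardness of PAC learning circuits is sufficient, while hardness of learning them online is necessary. We do not settle the intermediate case, in which circuits are efficiently PAC learnable but not efficiently online learnable. Theorem~\ref{thm:main} covers that case only if one drops privacy or allows partial concepts. Can the case be ruled out, or can $\HS$ be replaced by a total class?

\paragraph{Uniform learners.}
Our private learners are uniform and our lower bounds hold against circuits, so the separations apply to uniform algorithms. The assumptions, however, concern non-uniform learners, because Lemma~\ref{lem:tree} fixes samples from $\mu$ as advice and Lemma~\ref{lem:refute} uses the minimax theorem. We do not know whether hardness against uniform learners alone suffices.

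\paragraph{Membership queries.}
Blum's lower bound also holds for online learners that make membership queries. What is the minimal assumption for a separation in that model?

\end{document}
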